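# Truncated stochastic inverse singular value problems: rank k costs k − 2 extra states in the worst case

Claude

*Autonomous unpublished manuscript*

**Summary**

In this article, we ask whether the $k$ largest singular values of an $n\times n$ stochastic matrix, followed by zeros, are the singular values of another stochastic matrix. Ma and Bai use such a list, with $n=4$ and $k=2$, to fit a hidden Markov model. We prove that a solution of order $n$ exists for all data if and only if $k\le 2$ or $k=n$. For $k\ge2$, a solution exists in every order $N\ge n+k-2$, and this bound is best possible whenever $n>k\ge3$ and $n\equiv2\pmod k$. We also determine all possible pairs of the two largest singular values in each order. Finally, for each fixed $\gamma<2$ and all large $n$, we construct truncated lists whose residual exceeds a constant depending only on $\gamma$ in every order up to $\gamma n$.

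**KEYWORDS**

hidden Markov model, inverse singular value problem, low rank, stochastic matrix, truncation

**MOS SUBJECT CLASSIFICATION**

15A18; 15A29; 15B51; 65F18

## 1 | INTRODUCTION

The stochastic inverse singular value problem (StISVP) asks for a nonnegative square matrix with unit row sums and given singular values. Ma and Bai [1] apply a Riemannian inexact Newton-CG method to the equation $H(S,U,V):=S\odot S-U\Sigma V^T=0$, where $S\odot S$ is stochastic and $U,V$ are orthogonal. Their analysis assumes that a solution exists.

In their application [1, example 4], the data do not come with this guarantee. A model with $k$ hidden states has an observed transition matrix of rank at most $k$. They therefore keep the $k=2$ dominant singular values of an empirical $4\times4$ transition matrix, replace the others by zeros, and solve the resulting StISVP. This leads to the following problem, in which we also allow the number of states to change.

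**StISVP-T$(C,k,N)$.** *Given an $n\times n$ stochastic matrix $C$ and integers $1\le k\le n$ and $N\ge k$, find an $N\times N$ stochastic matrix with singular values $\sigma_1(C),\dots,\sigma_k(C),0,\dots,0$.*

Inverse singular value problems are surveyed in [2]. Nonnegative and positive solutions were constructed in [3, 4], a projection method was given in [5], and prescribed zero patterns were studied in [6]. Truncated singular value decompositions are used to estimate low-rank Markov models [7], but they can have negative entries [8], so they do not solve the StISVP-T. Recently, Lavi [9] characterized the diagonals of stochastic matrices of bounded rank. For eigenvalues of nonnegative matrices, the effect of appending zeros was studied in [10, 11]. We know of no earlier result on the solvability of the StISVP-T beyond the instance computed in [1].

In this article, we determine how far the truncation step of [1] extends.

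- For $k\ge2$, the StISVP-T is solvable whenever $N\ge n+k-2$ (Theorem 1). Thus rank-two truncation never fails. We also describe all realizable lists of rank at most two (Theorem 2).
- For all $3\le k<n$, the problem with $N=n$ is unsolvable on a nonempty open set of matrices $C$. If $n\equiv 2\pmod k$, all $k-2$ extra states can be necessary (Theorem 3).
- For large $n$ and suitable $C$ and $k$, even a small constant residual requires almost $2n$ states (Theorem 4).

We use the following notation. The set of $n\times m$ nonnegative matrices with unit row sums is $\mathcal S_{n,m}$, and $\mathcal S_n=\mathcal S_{n,n}$. We write $e$ for a vector of ones, $e_i$ for a coordinate vector, $J$ for a matrix of ones, and $\|\cdot\|$ for the Euclidean or spectral norm. Eigenvalues $\lambda_j$ of symmetric matrices are listed in decreasing order, and $\preceq$ is the semidefinite order. Put $a_j(C)=\lambda_j(C^TC)=\sigma_j(C)^2$. Then $\sum_ja_j(C)\le n$ on $\mathcal S_{n,m}$, and $a_1(C)\ge1$ on $\mathcal S_n$. A list *fits in order $N$* if, padded with zeros, it is the list of **squared** singular values of a matrix in $\mathcal S_N$. With $\bar\sigma$ the list prescribed in StISVP-T$(C,k,N)$, let
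$$
\operatorname{res}(C,k,N)=\min_{X\in\mathcal S_N}\max_j|\sigma_j(X)-\bar\sigma_j|.
$$
This quantity is continuous in $C$ and vanishes exactly when the problem is solvable. By Weyl's inequality, it is a lower bound for $\|H\|_F$ at every iterate of the method in [1]. We use the Perron–Frobenius theorem, eigenvalue interlacing, and the convexity of $\sigma_1$ and $\sigma_1+\sigma_2$ as given in [12].

Section 2 constructs solutions, and Section 3 proves the lower bounds. Section 4 treats approximate solutions. Section 5 gives explicit examples of order four, and Section 6 concludes. One construction is deferred to the Appendix.

## 2 | CONSTRUCTION OF LOW-RANK SOLUTIONS

We first show that a squared singular value $x$ costs at most $\lceil x\rceil$ states and that certain pairs can share a state. We then show that one state can always be saved when the total cost is largest.

### 2.1 | Building blocks

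For $x\ge y>0$, write $x=q_1+f$ and $y=q_2+g$ with integers $q_1,q_2$ and $f,g\in(0,1]$. Let $d=q_1-q_2$. We call $(x,y)$ *compatible* if $d\ge1$ and
$$
2\sqrt{fg(d+f)(d-g)}\le d\,(1-f-g). \tag{1}
$$
For $d\ge1$, define
$$
z_1=\sqrt{f(d-g)/d},\qquad z_2=\sqrt{g(d+f)/d}.
$$
Then $z_1^2+z_2^2=f+g$, so (1) is equivalent to $z_1+z_2\le1$. For any $\zeta\in\mathbb R^2$, the characteristic polynomial $\chi$ of $\operatorname{Diag}(q_1,q_2)+\zeta\zeta^T$ satisfies
$$
\chi(q_1)=-d\zeta_1^2,\qquad \chi(q_2)=d\zeta_2^2. \tag{2}
$$
Hence $x,y$ are the eigenvalues of $\operatorname{Diag}(q_1,q_2)+zz^T$.

For $0\le t\le1$, let $A_t$ have $q_1$ rows $(1,0)$, $q_2$ rows $(0,1)$, and one row $(t,1-t)$. Put
$$
M_t=A_t^TA_t=\operatorname{Diag}(q_1,q_2)+(t,1-t)^T(t,1-t).
$$

**Lemma 1.** *Suppose that $d\ge1$.*

*(i) The pair $(x,y)$ is compatible if $f+g\le1/2$, or if $1-f-g\ge2z_1(1-z_1)$.*

*(ii) Compatibility is preserved when $f$ and $g$ are decreased to other positive values. If $x\le\lambda_1(M_t)$ and $y\le\lambda_2(M_t)$ for some $t\in[0,1]$, then $(x,y)$ is compatible.*

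*(iii) A compatible pair is the list of squared singular values of a matrix in $\mathcal S_{n,2}$, where $n=\lceil x\rceil+\lceil y\rceil-1$. In particular, it fits in order $n$.*

*Proof.* Each condition in (i) implies $z_1+z_2\le1$, since $z_1^2+z_2^2=f+g$ and $z_1\le1$.

Condition (1) says that $f+g<1$ and
$$
\Phi(f,g):=\frac{4fg(d+f)(d-g)}{d^2(1-f-g)^2}\le1.
$$
On the triangle $f,g>0$, $f+g<1$, the function $\Phi$ is strictly increasing in each variable, because $(d-g)/(1-f-g)$ is increasing in $g$. This proves the first part of (ii). The hypothesis of the second part forces $0<t<1$. By (2), the eigenvalues of $M_t$ are then $q_1+f_t$ and $q_2+g_t$, with $(f_t,g_t)$ in the triangle and $\Phi(f_t,g_t)=1$. This proves (ii).

For (iii), set
$$
w=\frac{1-f-g}{2},\qquad D=\sqrt{(d-1+2f)(d+1-2g)},\qquad t=\frac{D-d+1}{2}\in[f,1-g].
$$
With $s_1=q_1+t$ and $s_2=q_2+1-t$, consider
$$
M=\begin{bmatrix}s_1-w&w\\ w&s_2-w\end{bmatrix}=M_t+\bigl(t(1-t)-w\bigr)\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
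$$
Its trace is $x+y$ and its squared eigenvalue gap is $D^2+4w^2=(x-y)^2$, so its eigenvalues are $x,y$. If $w<t(1-t)$, then $M\succeq M_t$ and $M\ne M_t$, which gives $\Phi(f,g)>1$. Thus $w\ge t(1-t)$. Also $w\le s_1s_2/n$, since $\det M=s_1s_2-nw\ge0$.

Move linearly from $A_t$ to the matrix whose rows all equal $(s_1,s_2)/n$. The column sums stay equal to $s_1,s_2$, while the inner product of the columns passes from $t(1-t)$ to $s_1s_2/n$. When it equals $w$, the Gram matrix of the columns is $M$. Appending zero columns gives a square matrix. ∎

The next lemma handles values that are at most one. It uses the classical construction of symmetric doubly stochastic matrices with a given nonnegative spectrum [13, 14].

**Lemma 2.** *Let $r,m\ge1$ be integers, $x\ge1$, and $1\ge b_1\ge\dots\ge b_m\ge0$. Suppose that $x\le r$, or that $\lceil x\rceil=r+1$ and $(x,b_1)$ is compatible. Then $(x,b_1,\dots,b_m)$ fits in order $r+m$.*

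*Proof.* Let $\xi=\min\{x,r\}$ and $\delta=\sqrt{xb_1/\xi}$. Then $\delta=\sqrt{b_1}$ in the first case and $\delta=z_2$ in the second, so $\sqrt{b_1}\le\delta\le1$. Choose a probability vector $p\in\mathbb R^r$ with $r\|p\|^2=\xi$.

For $v\in[0,1-\delta]$, put $u=v+\delta$. Let $\mu_1=1-v$, $\mu_j=\sqrt{b_j}$ for $2\le j\le m$, and $\mu_{m+1}=0$. The matrices $P_j=I_{j-1}\oplus J/(m-j+1)$ of order $m$ are nested orthogonal projections of rank $j$ that fix $e$. Hence $D=\sum_j(\mu_j-\mu_{j+1})P_j$ is nonnegative and symmetric, has eigenvalues $\mu_1,\dots,\mu_m$, and satisfies $De=(1-v)e$. The matrix
$$
\begin{bmatrix}u\,ep^T&(1-u)J/m\\ v\,ep^T&D\end{bmatrix}\in\mathcal S_{r+m}
$$
has as singular values $\mu_2,\dots,\mu_m$, then $r-1$ zeros, and the two singular values of
$$
K_v=\begin{bmatrix}u&(1-u)\sqrt{r/m}\\ v\sqrt{m/r}&1-v\end{bmatrix}\begin{bmatrix}\sqrt\xi&0\\0&1\end{bmatrix}.
$$
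Since $\det K_v=\sqrt{xb_1}$, it suffices to find $v$ with $\|K_v\|^2=x$.

At $v=r(1-\delta)/(r+m)$, the first factor is symmetric and nonnegative and fixes $(\sqrt r,\sqrt m)^T$. Its norm is one, so $\|K_v\|^2\le\xi\le x$. At $v=1-\delta$, we have $\|K_v\|^2\ge x$. Indeed, in the first case $(K_v)_{11}=\sqrt x$. In the second, $K_v$ dominates $\left[\begin{smallmatrix}\sqrt r&0\\ z_1&z_2\end{smallmatrix}\right]$ entrywise, and that matrix has squared norm $x$. Continuity completes the proof. ∎

**Corollary 1.** *A list of positive numbers $x_1,\dots,x_k$ with $\max_jx_j\ge1$ fits in every order $N\ge\sum_j\lceil x_j\rceil$.*

*Proof.* A single $x\ge1$ fits in any order $r\ge x$, by a matrix $ep^T$. Use Lemma 2 to attach to the largest entry all other entries that are at most one, together with $N-\sum_j\lceil x_j\rceil$ zeros. Take the direct sum with rank-one blocks for the remaining entries. ∎

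### 2.2 | Critical matrices

We call $C\in\mathcal S_{n,m}$ *critical* if there are integers $q_1\ge\dots\ge q_h\ge1$, where $1\le h\le m$, such that
$$
q_1+\dots+q_h=n-1,\qquad a_j:=a_j(C)>q_j\quad(j\le h).
$$
Put $q_j=0$ for $j>h$. Order the columns so that their sums satisfy $s_1\ge\dots\ge s_m$, and set $M=C^TC$, $f_j=a_j-q_j$, and $p_j=s_j-q_j$.

Jensen's inequality in each row gives $M\preceq\operatorname{Diag}(s)$. Therefore
$$
0\le f_j\le p_j,\qquad \sum_jp_j=1. \tag{3}
$$
Numbers in $[0,1]$ with sum $q_j+p_j$ have sum of squares at most $q_j+p_j^2$. Therefore
$$
M_{jj}\le q_j+p_j^2,\qquad \sum_jf_j\le\sum_jp_j^2\le\max_jp_j. \tag{4}
$$

**Lemma 3.** *Let $C$ be critical. If $h=1$ and $a_2>0$, then $(a_1,a_2)$ is compatible. If $h\ge2$, then $(a_i,a_j)$ is compatible for some $i<j\le h$.*

*Proof.* Suppose first that $h=1$. Put $d=n-1$ and $\tau=1-p_1>0$. The matrix $C$ is a convex combination of the matrices $ee_1^T+\tau e_i(e_j-e_1)^T$, $j\ge2$, with weights $c_{ij}/\tau$. Up to permutations and zero columns, each of them is $A_{p_1}$.

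Let $\alpha(t)\ge\beta(t)$ be the singular values of $A_t$. Convexity gives
$$
\sigma_1(C)\le\alpha(p_1),\qquad \sigma_1(C)+\sigma_2(C)\le\alpha(p_1)+\beta(p_1).
$$
The function $(\alpha+\beta)^2=d+t^2+(1-t)^2+2\sqrt d\,(1-t)$ is nonincreasing on $[0,1]$. As $\alpha(0)=\sqrt d<\sigma_1(C)$, some $t\le p_1$ has $\alpha(t)=\sigma_1(C)$. Then $\sigma_2(C)\le\beta(t)$, and Lemma 1(ii) applies.

Now let $h\ge2$. Form $A\in\mathcal S_{n,h}$ by keeping the first $h$ columns of $C$ and normalizing the rows, replacing a zero row by any probability vector. Jensen's inequality gives
$$
M\preceq A^TA\oplus\operatorname{Diag}(s_{h+1},\dots,s_m).
$$
Since $s_j\le1<a_h$ for $j>h$, we get $a_j\le a_j(A)$ for $j\le h$. Thus $A$ is critical with the same integers. By Lemma 1(ii), we may assume $m=h$.

By Lemma 1(i), we may also assume that $f_i+f_j>1/2$ whenever $q_i\ne q_j$. If the $q_j$ are not all equal, (4) gives an index $l$ with $p_l>1/2$. By (3), all $q_j$ with $j\ne l$ are then equal. So one of the following holds, and we choose $l$ accordingly:

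(A) $q_2=\dots=q_h=:q$, and $l=1$;

(B) $h\ge3$, $q:=q_1=\dots=q_{h-1}>q_h$, $p_h>1/2$, and $l=h$.

Put $F=M-qI$, $\tau=1-p_l$, and $w=s_l-M_{ll}$. By (4), $w\ge\tau(1-\tau)$. With $Y=[e_l,\ e-e_l]$, the identity $Me=s$ gives
$$
F':=Y^TFY=\begin{bmatrix}q_l-q+1-\tau-w&w\\ w&\tau-w\end{bmatrix}.
$$

In case (A), $F$ is positive definite and entrywise nonnegative. Moreover,
$$
0\prec F'\preceq\operatorname{Diag}(q_1-q,0)+(p_1,\tau)^T(p_1,\tau),
$$
which forces $q_1>q$. Since $Y^TY\succeq I$, we have $\lambda_h(F)\le\lambda_2(F')$. By nonnegativity, the quadratic form of $F$ at $(u,v)\in\mathbb R\times\mathbb R^{h-1}$ is at most that of $F'$ at $(|u|,\|v\|)$. Hence $\lambda_1(F)\le\lambda_1(F')$. Lemma 1(ii) shows that $(a_1,a_h)$ is compatible.

In case (B), put $d=q-q_h$, $f=f_{h-1}$, $g=1-\tau-w$, and $\kappa=-F_{hh}=d-g$. From $\lambda_h(F)\le F_{hh}$ we obtain $0<f_h\le g$. Also $\kappa\ge d\tau>0$ and
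$$
-\det F'=(d-1)(\tau-w)+\tau^2\le d\tau^2.
$$
The compression of $F$ to the range of $Y$ has determinant $\det F'/(h-1)$. Its larger eigenvalue is at least $f$, and its smaller eigenvalue is at most $-\kappa$. Thus $f\kappa\le d\tau^2/2$, and in particular $f\le\tau/2$.

For the pair $(q+f,q_h+g)$, it follows that $z_1\le\tau/\sqrt2<1/2$ and
$$
1-f-g=\tau+w-f\ge\tfrac32\tau-\tau^2\ge\sqrt2\,\tau-\tau^2\ge2z_1(1-z_1).
$$
By Lemma 1(i) and (ii), $(a_{h-1},a_h)$ is compatible. ∎

### 2.3 | Solvability

**Theorem 1.** *Let $C\in\mathcal S_n$ and $2\le k\le n$. Then StISVP-T$(C,k,N)$ is solvable for every $N\ge n+k-2$. For $k=1$, it is solvable for every $N\ge n$.*

*Proof.* The case $k=1$ follows from $1\le a_1\le n$. By decreasing $k$ if necessary, we may assume that $k\ge2$ and $a_k>0$. Put $q_j=\lceil a_j\rceil-1$ for $j\le k$. Then $\sum_{j\le k}q_j\le n-1$. Corollary 1 leaves only the case
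$$
\sum_{j\le k}q_j=n-1,\qquad N=n+k-2=\sum_{j\le k}\lceil a_j\rceil-1.
$$
Here $C$ is critical, with $h$ the number of positive $q_j$. If $h=1$, apply Lemma 3 and then Lemma 2 with $r=n-1$ and $m=k-1$.

For $h\ge2$, Lemma 1(iii) and Corollary 1 finish the proof if we find a compatible pair whose removal leaves either no entries or an entry exceeding one. Lemma 3 supplies such a pair if $h\ge3$ or $h=k=2$.

Let $h=2<k$. If $f_i+a_k\le1/2$ for $i=1$ or $i=2$, use the pair $(a_i,a_k)$. Otherwise, (4) gives $\sum_jp_j^2>1/2$ and $p_l>1/2$ for some $l$. By (3), both $p_1+p_k$ and $p_2+p_k$ exceed $1/2$, so $l=k$. Since $p_3\ge p_k$, this forces $k=3$.

If $a_3<1/3$, then $p_1,p_2,p_3>1/6$, which gives the contradiction
$$
\sum_jp_j^2\le(2/3)^2+2(1/6)^2=1/2.
$$
Hence $1/3\le a_3\le1$. By Lemma 3, $(a_1,a_2)$ is compatible, so $q_1>q_2\ge1$ and $n\ge4$. Take the $n\times2$ matrix from Lemma 1(iii). Its direct sum with a probability row of length $n-1\ge3$ and squared norm $a_3$ is a solution of order $n+1=N$. ∎

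For $k=2$, the same lemmas solve the inverse problem completely.

**Theorem 2.** *Let $n\ge2$ and $x\ge y\ge0$. The following are equivalent.*

*(i) Some matrix in $\mathcal S_n$ has $\sqrt x,\sqrt y$ as its two largest singular values.*

*(ii) Some matrix in $\mathcal S_n$ has singular values $\sqrt x,\sqrt y,0,\dots,0$.*

*(iii) We have $x\ge1$, and either $\lceil x\rceil+\lceil y\rceil\le n$, or $\lceil x\rceil+\lceil y\rceil=n+1$ and $(x,y)$ is compatible.*

*Proof.* Assume (i), so that $x\ge1$ and $x+y\le n$. If $\lceil x\rceil+\lceil y\rceil>n$, then $y>0$ and the sum equals $n+1$. The matrix is then critical with $h\le2$, and Lemma 3 gives (iii). Corollary 1 and Lemma 1(iii) show that (iii) implies (ii), which implies (i). ∎

## 3 | LOWER BOUNDS

We use matrices whose leading squared singular values are close to an integer $q$. A low-rank matrix with these singular values must be close to a direct sum, and this restricts how the values can deviate from $q$.

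Let $\theta=3-2\sqrt2$ and $\varphi(\lambda)=\max\{\lambda,\theta\lambda\}$. The following lemma, proved in the Appendix, supplies the data.

**Lemma 4.** *Let $3\le k<n$, and write $n=qk+r$ with $0\le r<k$. Put $t=k$ if $r\ge1$, and $t=k-1$ if $r=0$. There are matrices $C_\varepsilon\in\mathcal S_n$ and numbers $\ell_1\ge\dots\ge\ell_t$ such that, as $\varepsilon\downarrow0$,*
$$
a_j(C_\varepsilon)=q+\varepsilon\ell_j+o(\varepsilon)\qquad(j\le t), \tag{5}
$$
*and the following hold.*

*(a) If $r\ge2$, then $\ell_k>0$.*

*(b) If $r=1$, then $\sum_{j=2}^k\varphi(\ell_j)>0$.*

*(c) If $r=0$, then $\ell=(1+\rho,1-\rho,0,\dots,0)$ with $0\le\rho<1/3$, and $a_k(C_\varepsilon)\to y\in(q-1,q)$.*

### 3.1 | Perturbation analysis

Suppose that, for a fixed $N$ and a sequence $\varepsilon\to0$, matrices $X=X_\varepsilon$ solve StISVP-T$(C_\varepsilon,k,N)$. We pass to subsequences whenever convenient. Then $G=XX^T$ converges to a matrix $G_0$ with entries in $[0,1]$ and positive diagonal. The largest eigenvalue of $G_0$ is $q$, with multiplicity $t$.

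The index sets of the irreducible diagonal blocks of $G_0$ are called *classes*. By the Perron–Frobenius theorem, exactly $t$ of these blocks have the eigenvalue $q$. We call their classes *leading*. A leading class has at least $q$ elements. If it has exactly $q$, its block is $J$, and we call the class *tight*.

Let $\Pi$ be the spectral projection of $G$ for its $t$ largest eigenvalues. Let $K$ be the inverse of $qI-G$ on $\ker\Pi$, extended by zero on the range of $\Pi$. Both converge, say to $\Pi_0$ and $K_0$.

Choose tight classes $B_1,\dots,B_m$. Let $b_i$ be the indicator vector of $B_i$ divided by $\sqrt q$, and put $h_i=(G-qI)b_i$. Since the entries of $G$ lie in $[0,1]$,
$$
h_i\to0,\qquad h_i\le0\text{ on }B_i,\qquad h_i\ge0\text{ off }B_i. \tag{6}
$$
Define $m\times m$ matrices by $T_{ij}=b_i^Th_j$ and $E_{ij}=b_i^T\Pi(G-qI)b_j$. Splitting along $\Pi$ gives
$$
E_{ij}=T_{ij}+h_i^TKh_j. \tag{7}
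$$
By (5), we may assume that $\Pi(G-qI)/\varepsilon$ converges. Its limit has eigenvalues $\ell_1,\dots,\ell_t$ on the range of $\Pi_0$, which contains the orthonormal vectors $b_i$. Hence $E/\varepsilon$ has a limit $E_0$, and interlacing gives
$$
\ell_i\ge\lambda_i(E_0)\ge\ell_{i+t-m}\qquad(1\le i\le m). \tag{8}
$$

**Lemma 5.** *If every class is leading, then $E_0$ has nonpositive diagonal and $\sum_i\varphi(\lambda_i(E_0))\le0$.*

*Proof.* Fix $i$. A signed sum of the Perron vectors of the classes gives a vector $v$ in the range of $\Pi_0$ that is negative on $B_i$ and positive elsewhere. By (6), for some $c>0$,
$$
c\|h_i\|\le v^Th_i=v^T\Pi h_i+((I-\Pi)v)^Th_i=O(\varepsilon)+o(\|h_i\|).
$$
Thus $h_i=O(\varepsilon)$, and (7) gives $T/\varepsilon\to E_0$. The diagonal of $T$ is nonpositive by (6).

Let row $i$ of $\bar X\in\mathcal S_{m,N}$ be the average of the rows of $X$ in $B_i$. Then $\bar X\bar X^T=I+T/q=I+O(\varepsilon)$. Each row of $\bar X$ therefore has an entry $1-O(\varepsilon)$, and these entries lie in distinct columns. After permuting columns,
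$$
\bar X=[I\ \ 0]+\sum_i\sum_{j\ne i}\bar x_{ij}\,e_i(e_j-e_i)^T,\qquad 0\le\bar x_{ij}=O(\varepsilon)\quad(j\ne i).
$$
Up to $O(\varepsilon^2)$, the matrix $T$ is thus a nonnegative combination of the matrices $e_ie_j^T+e_je_i^T-2e_ie_i^T$ and $-2e_ie_i^T$.

The function
$$
A\mapsto\sum_i\varphi(\lambda_i(A))=\theta\operatorname{tr}A+(1-\theta)\max_{0\preceq Z\preceq I}\operatorname{tr}(AZ)
$$
is continuous, subadditive, and positively homogeneous. It vanishes at matrices of the first kind, whose nonzero eigenvalues are $-1\pm\sqrt2$. It is negative at those of the second kind. So it is nonpositive at $E_0$. ∎

### 3.2 | Unsolvable truncations

**Theorem 3.** *Let $3\le k<n$, and write $n=qk+r$ with $0\le r<k$. Put*
$$
N_0=\begin{cases}n,& r\le1,\\ n+k-r-1,& r\ge2.\end{cases}
$$
*There is a nonempty relatively open set of positive matrices $C\in\mathcal S_n$ for which StISVP-T$(C,k,N)$ has no solution for any $k\le N\le N_0$.*

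*Proof.* Positive matrices are dense in $\mathcal S_n$ and $\operatorname{res}$ is continuous. It therefore suffices to show that some $C_\varepsilon$ has no solution in these orders. If this fails, we are in the setting of Section 3.1 with a fixed $N\le N_0$.

If $r\ge1$, the only nonzero eigenvalue of $G_0$ is $q$. Thus there are $k$ classes, all leading.

*Case $r\ge2$.* Since $N<(q+1)k$, some class is tight. With $m=1$, (8) gives $E_0\ge\ell_k>0$, contrary to Lemma 5.

*Case $r=1$.* At least $k-1$ classes are tight. With $m=k-1$, (8) gives
$$
\sum_i\varphi(\lambda_i(E_0))\ge\sum_{j=2}^k\varphi(\ell_j)>0,
$$
again contrary to Lemma 5.

*Case $r=0$.* Now $N\le qk$, there are $k-1$ leading classes, and $G_0$ has one further nonzero eigenvalue $y>q-1$.

Suppose that $y$ belongs to the block of a leading class. Then all classes are leading. That block has trace $q+y$, so it has order at least $2q$, and the other $k-2$ classes are tight. With $m=k-2$, (8) gives $E_0\succeq0$ and $\lambda_1(E_0)\ge1-\rho>0$. This is impossible for a matrix with nonpositive diagonal.

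Hence $y$ belongs to a further class $R$, which has at least $q$ elements. It follows that $|R|=q$ and that all $k-1$ leading classes are tight. Take $m=k-1$. By (8), $E_0$ has eigenvalues $1+\rho,1-\rho,0,\dots,0$.

The block of $G_0$ on $R$ has rank one. Proportional probability vectors are equal, so this block is $(y/q)J$. The block of $K_0$ on $R$ is therefore
$$
\frac1q(I+\omega J),\qquad \omega=\frac{y}{q(q-y)}>\frac{q-1}{q}\ge\frac12.
$$

Consider an index $i$ with $(E_0)_{ii}>0$. Since $T_{ii}\le0$, (7) gives $\sqrt\varepsilon=O(\|h_i\|)$. By (6) and (7), the $1$-norm of $h_i$ on any $B_j$ is
$$
\sqrt q\,|T_{ji}|=O(\varepsilon)+O(\|h_j\|\|h_i\|)=o(\|h_i\|).
$$
Up to a relative error $o(1)$, the vector $h_i$ thus equals its nonnegative restriction to $R$. Let $\pi_i$ be the sum of the entries of that restriction. For two such indices $i\ne j$, we have $T_{ij}\ge0$, and (7) yields
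$$
qE_{ii}\le(1+\omega+o(1))\pi_i^2,\qquad qE_{ij}\ge(\omega-o(1))\pi_i\pi_j.
$$
Consequently $(E_0)_{ij}\ge\frac13\sqrt{(E_0)_{ii}(E_0)_{jj}}$.

Write $E_0$ as the Gram matrix of vectors in the plane. The nonzero vectors make pairwise angles of at most $\arccos(1/3)<\pi/2$, so they lie in a sector of that angle. Each has squared cosine at least $2/3$ with the bisector of the sector. Hence
$$
1+\rho=\lambda_1(E_0)\ge\tfrac23\operatorname{tr}E_0=\tfrac43,
$$
which contradicts $\rho<1/3$. ∎

Theorems 1 and 3 together give the following.

**Corollary 2.** *StISVP-T$(C,k,n)$ is solvable for every $C\in\mathcal S_n$ if and only if $k\le2$ or $k=n$. If $3\le k<n$ and $n\equiv2\pmod k$, there are positive matrices $C\in\mathcal S_n$ for which the least order of a solution is exactly $n+k-2$.*

## 4 | EXTENSION

An iterative method needs only a small residual. By Theorem 1, $2n$ states always suffice for a zero residual. We show that the factor two cannot be lowered, even if a sufficiently small error independent of $n$ is accepted.

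**Theorem 4.** *For each $\gamma\in[1,2)$ there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, there are $C\in\mathcal S_n$ and $k<n$ such that $\operatorname{res}(C,k,N)\ge c$ whenever $k\le N\le\gamma n$.*

*Proof.* Fix $k_0\ge3$ with $k_0/(k_0+2)>\gamma/2$. Lemma 4(a) gives $C_\varepsilon\in\mathcal S_{k_0+2}$ and constants $c_1,c_2>0$ such that, for small $\varepsilon$, the $k_0$ largest squared singular values lie in $[1+2c_1\varepsilon,\,1+c_2\varepsilon/2]$. Let $C$ be the direct sum of $\lfloor n/(k_0+2)\rfloor$ copies of $C_\varepsilon$ and an identity block. Put $k=k_0\lfloor n/(k_0+2)\rfloor$.

Suppose that $\operatorname{res}(C,k,N)<c$, where $c=c(\varepsilon)$ is small enough. Then some $X\in\mathcal S_N$ has $k$ squared singular values in $[\alpha,1+c_2\varepsilon]$, where $\alpha=1+c_1\varepsilon$, and all others in $[0,\varepsilon^2]$. Below, implied constants depend only on $c_1,c_2$.

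Put $G=XX^T$, $x_i=G_{ii}\le1$, and $\delta=Ge-e$. Since $e=Xe$, the component of $e$ along the $N-k$ trailing eigenvectors of $G$ has norm at most $\varepsilon\sqrt N$. Hence
$$
\|\delta\|^2\le(c_2^2+1)\varepsilon^2N. \tag{9}
$$
Also $G^2\succeq\alpha G-\alpha\varepsilon^2I$. As $G$ is entrywise nonnegative,
$$
\alpha x_i-\alpha\varepsilon^2\le\sum_jG_{ij}^2\le x_i^2+(1+\delta_i-x_i)^2.
$$
Rearranging gives
$$
(1-x_i)(2x_i-1-2\delta_i)+c_1\varepsilon x_i\le\delta_i^2+\alpha\varepsilon^2.
$$
For small $\varepsilon$, the inequality $x_i>\frac12+|\delta_i|$ therefore implies $\delta_i^2\ge c_1\varepsilon/3$. By (9), only $O(\varepsilon)N$ indices have this property. Thus
$$
k\le\operatorname{tr}G\le\frac N2+\sum_i|\delta_i|+O(\varepsilon)N\le\Bigl(\frac12+L\varepsilon\Bigr)N
$$
for a constant $L=L(c_1,c_2)$. Fix $\varepsilon$ so small that $\gamma(\frac12+L\varepsilon)<k_0/(k_0+2)$. Then $N>\gamma n$ for all large $n$. ∎

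## 5 | NUMERICAL EXAMPLES

We return to matrices of order four. Both examples can be checked by hand.

**Example 1.** The list used in [1, example 4] is $1.1466,\,0.8809,\,0,\,0$. The ceilings of the two nonzero squares are $2$ and $1$, so it is realizable by Theorem 2. By Theorem 1, any other empirical transition matrix would also have given a realizable list.

**Example 2.** Rank-three truncation fails for
$$
C=\begin{bmatrix}0.999&0.001&0&0\\0&1&0&0\\0&0&1&0\\0.01&0&0.01&0.98\end{bmatrix}.
$$
We show that $\operatorname{res}(C,3,4)>10^{-6}$. Hence the stopping test $\|H\|_F<10^{-10}$ of [1] cannot be met from any starting point with any forcing terms. By Corollary 2, no such example has smaller order.

Write $C=I+10^{-3}Q$. Then $0\preceq Q^TQ\preceq602I$, and $Q+Q^T$ has characteristic polynomial
$$
\lambda^4+42\lambda^3-121\lambda^2-240\lambda+100.
$$
Its signs at $-1.62,\ 0.355,\ 1,\ 3.9$ are $-,+,-,+$. So a matrix $X\in\mathcal S_4$ whose singular values are within $10^{-6}$ of the truncated list would satisfy
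$$
a_1\le1.0046,\qquad a_2\ge1.00035,\qquad a_3\ge0.99837,\qquad a_4\le10^{-12}.
$$

Let $w$ be a unit eigenvector of $G=XX^T$ for $a_4$, with the rows ordered so that $w_1\ge\dots\ge w_4$. The spectrum of $G+(1-a_4)ww^T$ lies in an interval of length $0.00623$, so its off-diagonal entries are at most half that length. Since $G$ is nonnegative, $w_iw_j\le0.0032$ for $i\ne j$.

Also $|e^Tw|=|e^TX^Tw|\le2\cdot10^{-6}$. Hence the sum $s$ of the positive entries of $w$ is at least $0.707$. There are at most three such entries, so $w_1s\ge s^2-6(0.0032)$, and $w_1\ge0.67$. Likewise $w_4\le-0.67$. It follows that $|w_2|,|w_3|<0.0048$ and $w_2^2+w_3^2<4.7\cdot10^{-5}$.

Let $X'\in\mathcal S_{2,4}$ consist of rows 2 and 3 of $X$, and put $Y=(I-ww^T)[e_2,e_3]$. Then $X'X'^T\succeq Y^TGY$ and $Y^TY\succeq(1-4.7\cdot10^{-5})I$. Interlacing on $w^\perp$ gives
$$
a_1(X')>1.0003,\qquad a_2(X')>0.99832.
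$$
Thus $X'$ is critical with $h=1$. By Lemmas 3 and 1(ii), the pair $(1.0003,0.99832)$ is compatible. But for this pair the left side of (1) exceeds $0.00141$, while the right side equals $0.00138$. This contradiction proves the claim.

## 6 | CONCLUDING REMARKS

Truncating the singular values of a stochastic matrix to rank two always gives a solvable StISVP of the same order. For every rank $3\le k<n$, it can give an unsolvable one, which no change of solver can remedy. Adding $k-2$ states restores solvability, and this number is necessary in the worst case when $n\equiv2\pmod k$.

For the other residues, Theorems 1 and 3 leave a gap in the worst-case order. Our counterexamples have leading squared singular values close to an integer, and we have not estimated how often truncation fails for empirical data. A description of all realizable lists of rank three, in the manner of Theorem 2, also remains open.

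## APPENDIX

We use two standard perturbation facts for symmetric matrices (see [15, chapter II]). Both also follow by counting inertia in a Schur complement.

**(F1)** If $D\prec qI$ and $A$ has order $t$, the $t$ largest eigenvalues of
$$
\begin{bmatrix}qI+\varepsilon A+o(\varepsilon)&\sqrt\varepsilon B+o(\sqrt\varepsilon)\\ \sqrt\varepsilon B^T+o(\sqrt\varepsilon)&D+o(1)\end{bmatrix}
$$
are $q+\varepsilon\lambda_j\bigl(A+B(qI-D)^{-1}B^T\bigr)+o(\varepsilon)$.

**(F2)** Suppose that $B$ has exactly $r$ positive eigenvalues. As $s\to\infty$, the $r$ largest eigenvalues of $A+sB$ tend to infinity. The next $\dim\ker B$ tend to the eigenvalues of the compression of $A$ to $\ker B$.

A *generator* is a square matrix with nonnegative off-diagonal entries and zero row sums.

*Proof of Lemma 4.* Let $Q$ be a $t\times t$ generator, and let $R$ be a possibly rectangular stochastic matrix with $\|R\|^2<q$. Let $P$ be a nonnegative matrix with $t$ columns and as many rows as $R$. With $\mathbf 1_q$ the column of $q$ ones, the matrix
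$$
C_\varepsilon=\begin{bmatrix}(I+\varepsilon Q/q)\otimes\mathbf 1_q&0\\ \sqrt\varepsilon P&(I-\sqrt\varepsilon\operatorname{Diag}(Pe))R\end{bmatrix} \tag{A1}
$$
is stochastic for small $\varepsilon$. In each use below it has $n$ rows and at most $n$ columns, and we append zero columns to make it square. Applying (F1) to $C_\varepsilon^TC_\varepsilon$ gives (5) with
$$
\ell_j=\lambda_j(Q+Q^T+P^TWP),\qquad W=(I-RR^T/q)^{-1}. \tag{A2}
$$

*Part (c).* Here $q\ge2$. Take $Q=0$, and let $R$ have $q-1$ rows $(1,0)$ followed by the row $(\eta,1-\eta)$, where $0<\eta<1$. Then $y=\|R\|^2\in(q-1,q)$ and $a_k(C_\varepsilon)\to y$. Let the only nonzero entries of $P$ be $P_{11}=W_{11}^{-1/2}$ and $P_{q2}=W_{qq}^{-1/2}$. Then (A2) gives
$$
\ell=(1+\rho,1-\rho,0,\dots,0),\qquad \rho=\frac{W_{1q}}{\sqrt{W_{11}W_{qq}}}\ge0.
$$
At $\eta=0$, we have $RR^T=J\oplus[1]$, of norm $q-1$, so $W_{1q}=0$. Hence $\rho<1/3$ for small $\eta>0$.

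*Reduction for parts (a) and (b).* Let $Q$ be a $k\times k$ generator and $P$ a nonnegative $r\times k$ matrix of rank $r$. We claim that (5) can be achieved with $\ell_{r+1},\dots,\ell_k$ arbitrarily close to the eigenvalues of the compression of $Q+Q^T$ to $\ker P$.

If $q\ge2$, use (A1) with $R=I_r$ and with $\sqrt s\,P$ in place of $P$, and apply (F2) to (A2). If $q=1$, take
$$
C_\varepsilon=I+\varepsilon\begin{bmatrix}Q&0\\ sP&-s\operatorname{Diag}(Pe)\end{bmatrix}.
$$
Then the $\ell_j$ are the $k$ largest eigenvalues of
$$
\begin{bmatrix}Q+Q^T&0\\0&0\end{bmatrix}+s\begin{bmatrix}0&P^T\\ P&-2\operatorname{Diag}(Pe)\end{bmatrix}.
$$
By a Schur complement, the second matrix has $r$ positive and $r$ negative eigenvalues. Its kernel is $\ker P\times\{0\}$. So (F2) proves the claim in this case too.

*Part (b).* Take $P=(1,0,1,0,\dots,0)$ and $Q=e_1(e_2-e_1)^T$. The compression has eigenvalues $(\sqrt3-1)/2$ and $-(\sqrt3+1)/2$, together with $k-3$ zeros. The sum of $\varphi$ over these values is positive, since $2-\sqrt3>\theta$.

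*Part (a).* Let $P$ have rows $(2^j)_{j\le k}$ and $(j2^j)_{j\le k}$, followed by $e_3^T,\dots,e_r^T$. For $2\le i\le k$, define
$$
Z_i=\Bigl\{z\in\mathbb R^k:\ \sum_j2^jz_j=\sum_jj2^jz_j=0,\quad z_j=0\text{ for }j>i\Bigr\}.
$$
Then $Z_2=\{0\}$ and $\ker P\subseteq Z_k$. For $i\ge3$ and $z\in Z_i$, the two equations imply
$$
z_i=\sum_{j\le i-2}\beta_{ij}z_j,\qquad \beta_{ij}=(i-1-j)2^{j-i}.
$$
These coefficients are positive, and their sum satisfies
$$
\kappa_i:=\sum_{j\le i-2}\beta_{ij}<\sum_{l\ge1}l\,2^{-l-1}=1.
$$
The generator $Q_i=\sum_{j\le i-2}\beta_{ij}e_i(e_j-e_i)^T$ therefore has $z^TQ_iz=(1-\kappa_i)z_i^2$ on $Z_i$. This form is nonnegative on $Z_i$ and vanishes exactly on $Z_{i-1}$.

If the quadratic form of a generator $Q$ is positive definite on $Z_{i-1}$, compactness of the unit sphere shows that the form of $Q+sQ_i$ is positive definite on $Z_i$ for large $s$. Starting from $Q=0$ on $Z_2$, we obtain a generator whose form is positive definite on $Z_k$, and hence on $\ker P$. Since $r<k$, the reduction gives $\ell_k>0$. ∎
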